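\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\vep}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\Fb}{\overline F}
\newcommand{\Pb}{\overline\Phi}

\begin{document}

\title[Importance sampling by scaling]{On the efficiency of importance sampling by scaling for random walks with positive heavy-tailed steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p$ be the probability that a random walk with $n$ positive steps, having a density, exceeds $b$. We study all importance sampling algorithms that draw each step from the original density and multiply it by a random factor, chosen adaptively before the draw. For a class of heavy-tailed steps $X$ with finite variance, it is proved that such algorithms can be logarithmically efficient, uniformly in $n$ and $b$, if and only if $E[(X-EX)X^{it}]=\psi(t)E[X^{it}]$ for a L\'evy exponent $\psi$. Within this class the condition holds for Pareto and lognormal steps, fails for log-logistic steps, and holds for Weibull steps exactly when the shape is at least $1/2$. For every step density with finite variance, the smallest second moment in the central limit zone is shown to be asymptotically a power of $p$. For regularly varying densities with tail index above $2$ the L\'evy condition is equivalent to uniformly bounded relative error, and when it holds the optimal relative error is determined. For tail index below $2$ the optimum is determined without this condition.
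\end{abstract}

\maketitle

\section{Introduction}

One of the oldest ways to make a rare event frequent in a simulation is to draw the inputs as usual and multiply them by a factor. The method is attractive because it needs no new generator for the inputs and no inversion of their distribution function. In this paper we determine what it can achieve for the probability
\[
 p=p_{n,b}=P(S_n>b),\qquad S_n=X_1+\dots+X_n .
\]
The steps are independent copies of a positive random variable $X$ with density $f$ and tail $\Fb=1-F$. Its mean and variance, when finite, are $m$ and $\sigma^2$.

A \emph{scaling algorithm} generates $X_i=\Lambda_iX_i'$, where $X_i'$ is a fresh draw from $f$. The factor $\Lambda_i$ is chosen before this draw. It may be random and may depend in any way on $f$, $n$, $b$ and the past. Weighting $I\{S_n>b\}$ by the Radon--Nikodym derivative gives an unbiased estimator of $p$. Let $M_*=M_*(n,b)$ be the infimum of its second moment over all scaling algorithms, so that $p^2\le M_*\le p$. We say that scaling is \emph{logarithmically efficient}, has \emph{bounded relative error}, or has \emph{asymptotically optimal relative error} if, respectively,
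\[
 \lim_{p\to0}\frac{\log M_*}{\log p}=2,\qquad
 \sup_{n,b}\frac{M_*}{p^2}<\infty,\qquad
 \lim_{p\to0}\frac{M_*}{p^2}=1 .
\]
Here $f$ is fixed, and the limits are along all sequences of pairs $(n,b)$ with $p\to0$. All three notions are therefore uniform in the length of the walk.

Scaling all inputs by a common factor is a classical method in communications \cite{SB}, and it is known to deteriorate as the number of inputs grows \cite{SSG}. For Weibull steps, the hazard rate twisting of Juneja and Shahabuddin \cite{JS} is also a scaling. Deo and Murthy \cite{DM} use a related nonlinear transformation of the samples to obtain logarithmic efficiency in many models with a fixed number of inputs.

Our starting point is the paper of Hult and Svensson \cite{HS}, which treats regularly varying densities and fixed $n$. They show that the conditional mixtures of Dupuis, Leder and Wang \cite{DLW} can be made asymptotically optimal. As a simpler alternative they introduce scaling mixtures, in which $\Lambda_i\in\{1,\lambda b\}$ is decided by a coin toss, and they give conditions for bounded relative error. For $f(x)=(1+x)^{-2}$ their best bound on the normalized second moment is $1+2/\sqrt3$. This leaves open whether a better choice of factors removes the loss, and whether scaling works for long walks. For long walks with regularly varying steps of finite variance, Blanchet and Liu \cite{BL} and Murthy, Juneja and Blanchet \cite{MJB} obtain bounded and vanishing relative error. They use conditional or exponentially twisted distributions, and they assume $b-nm>n^{1/2+\vep}$. This excludes the Gaussian zone and its transition to the zone of one big jump.

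We give necessary and sufficient conditions for scaling to be efficient, with no restriction on $(n,b)$. Call $\psi$ a \emph{L\'evy exponent} if $Ee^{itY_s}=e^{s\psi(t)}$ for a real L\'evy process $Y$. The decisive condition is that
\begin{equation}\label{eq:L}
 E[(X-m)X^{it}]=\psi(t)\,E[X^{it}],\quad t\in\mathbf R,\qquad\text{for some L\'evy exponent }\psi. \tag{L}
\end{equation}
It arises as follows. A moderate deviation of $S_n$ changes the density of each step to about $(1+\theta(x-m))f(x)$ with $\theta$ small, and the small changes that random factors can produce are generated by L\'evy processes.

Theorem \ref{thm:log} states that scaling is logarithmically efficient if and only if \eqref{eq:L} holds. It assumes a regularity condition \eqref{eq:H} on the tail, satisfied by regularly varying densities with tail index $\alpha>2$, by lognormal densities and by Weibull densities with shape $\beta<1$. The tail alone does not decide the answer. For $\alpha>2$, Pareto steps satisfy \eqref{eq:L}, while log-logistic steps with the same tail do not. Lognormal steps satisfy \eqref{eq:L}, and heavy-tailed Weibull steps satisfy it exactly when $\beta\ge1/2$.

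Necessity comes from an exact formula that requires only finite variance. With $\Pb=1-\Phi$ the standard normal tail, Theorem \ref{thm:clt} gives, for fixed $z$,
\[
 \lim_{n\to\infty}M_*(n,nm+z\sigma\sqrt n)=\Pb(z)^{2/(1+d^2)} .
\]
Here $d\in[0,1]$ is a distance in $L^2(F)$ that vanishes precisely under \eqref{eq:L}. Finally, if $f$ is regularly varying with tail index $\alpha>2$ and satisfies \eqref{eq:L}, Theorem \ref{thm:rv} gives
\[
 M_*\sim\Big(\Pb\Big(\frac{b-nm}{\sigma\sqrt n}\Big)+\sqrt\kappa\;n\Fb(b-nm)\Big)^2,\qquad n\to\infty,\ p\to0,
\]
where $\kappa\in[1,\infty)$ is the value of a one-dimensional variational problem. For $\alpha<2$, or for bounded $n$, it gives $M_*\sim\kappa p^2$ without \eqref{eq:L}. In particular, the constant $1+2/\sqrt3$ of \cite{HS} cannot be improved by any scaling algorithm.

The results concern second moments. The weights involve densities of scale mixtures, which in general are one-dimensional integrals, and the cost of evaluating them is not analysed. Factors that depend on the current draw, as in the second scaling mixture of \cite{HS}, are not covered.

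Several tools are borrowed. Bounding second moments by one-step inequalities is the method of \cite{DW,BG}. The power transformation that solves the limiting control problem is known from Zariphopoulou's work on incomplete markets \cite{Z}. Lemma \ref{lem:tangent} uses standard ideas about differentiability in quadratic mean \cite[Ch.~7]{vdV}, and defensive mixtures are from \cite{He}. Moment equations similar to \eqref{eq:L} occur for exponential functionals of L\'evy processes \cite{BY}.

Section \ref{sec:alg} describes the algorithms. Section \ref{sec:clt} treats the central limit zone, and Section \ref{sec:log} proves the criterion for logarithmic efficiency. Section \ref{sec:ex} checks \eqref{eq:L} in examples. Section \ref{sec:rv} finds the optimal relative error under regular variation.

\section{Dynamic scaling algorithms}\label{sec:alg}

Let $\mu$ be the original law of $(X_1,\dots,X_n)$ and let $A=\{S_n>b\}$. Let $\cS$ be the set of densities of $\Lambda X$, where $\Lambda>0$ is independent of $X$. This set is convex, contains $f$, and is invariant under changes of scale.

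\begin{alg}
For $i=1,\dots,n$:
\begin{itemize}
\item choose $\Lambda_i>0$, using everything generated so far and additional randomness;
\item draw $X_i'$ from $f$, independently of all this, and put $X_i=\Lambda_iX_i'$.
\end{itemize}
\end{alg}

We identify the algorithm with the law $\nu$ of its output. Given the earlier steps, $X_i$ has a conditional density $g_i\in\cS$. For an event $B$ put
\[
 M(\nu;B)=\int_B\prod_{i=1}^n\frac{f(x_i)^2}{g_i(x_i\mid x_1,\dots,x_{i-1})}\,dx,
\]
with $0/0=0$ and $a/0=\infty$ for $a>0$. When finite, this is the second moment of the unbiased estimator $I_B\prod_i f(X_i)/g_i(X_i\mid\cdots)$ of $\mu(B)$. A likelihood ratio that also involves the factors has a second moment at least as large, by Jensen's inequality. Thus $M_*=\inf_\nu M(\nu;A)$.

A mixture $\sum_jw_j\nu_j$ of scaling algorithms is a scaling algorithm, since the component can be selected before the first step. We shall use the inequalities
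\begin{equation}\label{eq:basic}
 M(\nu;B)\ge\frac{\mu(B)^2}{\nu(B)},\qquad
 M\Big(\sum_jw_j\nu_j;\bigcup_jB_j\Big)\le\sum_j\frac{M(\nu_j;B_j)}{w_j}.
\end{equation}
The efficient algorithms will be assembled from three ingredients.

\begin{exmp}[One large factor, cf.\ \cite{HS}]\label{ex:one}
One uniformly chosen step is drawn from some $g\in\cS$ and the others from $f$. Equivalently, if no step has been scaled yet, step $i$ is scaled with probability $1/(n-i+1)$.
\end{exmp}

\begin{exmp}[L\'evy scaling]\label{ex:levy}
Let $Y$ be a L\'evy process independent of $X$, and let $f_s$ be the density of $Xe^{Y_s}$. For $\theta\ge0$, let a fair coin decide between the factors $1$ and $e^{Y_{2\theta}}$. The step then has density
\[
 g^\theta=\tfrac12(f+f_{2\theta})\ge\tfrac12f,\qquad g^0=f .
\]
\end{exmp}

\begin{exmp}[Defensive scaling]\label{ex:def}
Suppose that $f$ is bounded away from zero on some interval $[x_1,2x_1]$. Take $\Lambda=2^j/x_1$ with probability proportional to $(j+1)^{-2}$, $j\ge0$. This gives $\tilde g\in\cS$ with
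\[
 \tilde g(x)\ge\frac{c}{x\log^2(ex)},\qquad x\ge1 .
\]
Given a level $x_0$, let $\nu^\theta$ be the algorithm with independent steps of density
\[
 \Big(1-\frac1{2n}\Big)g^\theta(x)+\frac1{2nx_0}\,\tilde g(x/x_0).
\]
\end{exmp}

Positive constants $c,C$ may depend on $f$ and on fixed parameters such as $\delta$. Constants in $O(\delta)$ depend only on $f$. The uniform convergence theorem, Potter's bounds and Karamata's theorem \cite[Ch.~1]{BGT} are used freely. In proving a limit as $p\to0$ we may pass to subsequences. We may therefore assume that $n$ is fixed or tends to infinity, and that each case distinction has the same outcome along the whole sequence.

\section{Asymptotic analysis of the minimal second moment}\label{sec:clt}

In this section $X$ has finite variance. By a change of units we take $\sigma=1$, and we write $\xi(x)=x-m$. Functions under an expectation are evaluated at $X$. The norm in $L^2(F)$ is $\|\cdot\|$, and the norm in $L^2(dx)$ is $\|\cdot\|_2$. Define the convex cone
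\[
 \cK=\{u\in L^2(F):E[u(X)X^{it}]=\psi(t)E[X^{it}]\text{ for some L\'evy exponent }\psi\}
\]
and put $d=\inf_{u\in\cK}\|\xi-u\|\in[0,1]$. Condition \eqref{eq:L} says that $\xi\in\cK$. The next two lemmas identify $\cK$ as the set of directions in which scaling can move $f$.

\begin{lem}\label{lem:closed}
Let $u\in L^2(F)$, and let $\psi_j$ be L\'evy exponents with $\psi_j(t)E[X^{it}]\to E[u(X)X^{it}]$ for every $t$. Then $u\in\cK$. In particular $\cK$ is closed, and $d=0$ if and only if \eqref{eq:L} holds.
\end{lem}

\begin{proof}
Near $t=0$ we have $E[X^{it}]\neq0$. There $\psi_j$ converges pointwise to a continuous function vanishing at $0$. By L\'evy's truncation inequality, the laws with characteristic functions $e^{\psi_j}$ are tight. Along a subsequence they converge to an infinitely divisible law, and the exponents converge to its exponent $\psi$ \cite[\S7]{Sa}. Hence $\psi(t)E[X^{it}]=E[u(X)X^{it}]$ for all $t$.
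\end{proof}

\begin{lem}\label{lem:tangent}
Let $u\in\cK$, and construct $g^\theta$ from a corresponding L\'evy process. Then, as $\theta\downarrow0$,
\[
 D(\theta):=\int\frac{(g^\theta-(1+\theta u)f)^2}{g^\theta}\,dx=o(\theta^2).
\]
If $u=\xi$ and $EX^{2+\gamma}<\infty$ for some $\gamma>0$, then $D(\theta)=O(\theta^{2+c})$ for some $c>0$.
\end{lem}

\begin{proof}
The operators $T_sk(x)=E[e^{-Y_s}k(xe^{-Y_s})]$ form a strongly continuous semigroup on $L^1(dx)$. They are positive, they preserve integrals, and $f_s=T_sf$. We have
\[
 f_s-f=\int_0^sT_r(uf)\,dr,
\]
since both sides integrate $x^{it}$ to $(e^{s\psi(t)}-1)E[X^{it}]$. We may thus choose versions with $s\mapsto f_s(x)$ absolutely continuous for almost every $x$. By the Cauchy--Schwarz inequality, $(T_r(uf))^2\le f_r\,T_r(u^2f)$. Hence $|\partial_r\sqrt{f_r+\eta}|\le\frac12(T_r(u^2f))^{1/2}$ for every $\eta>0$. Integrate in $r$, let $\eta\to0$, and use Minkowski's inequality. For $e_s=\sqrt{f_s}-\sqrt f$ this yields
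\begin{equation}\label{eq:speed}
 \|e_s\|_2\le s\|u\|/2 .
\end{equation}

For bounded $\varphi$ let $\omega(s)=\sup_{r\le s}|E[u(X)(\varphi(Xe^{Y_r})-\varphi(X))]|$. By strong continuity $\omega(s)\to0$ as $s\to0$. Moreover,
\[
 2\int\varphi\sqrt f\,e_s=\int\varphi(f_s-f)-\int\varphi e_s^2\ \ge\ sE[u\varphi]-s\omega(s)-s^2\|\varphi\|_\infty\|u\|^2 .
\]
Put $\rho_s=e_s-\frac s2u\sqrt f$. Expanding the square and using \eqref{eq:speed},
\begin{equation}\label{eq:rho}
 \|\rho_s\|_2^2\le\frac{s^2}2\|u\|^2-s\int u\sqrt f\,e_s
 \le s^2\big(\|u\|\,\|u-\varphi\|+\omega(s)+s\|\varphi\|_\infty\|u\|^2\big).
\end{equation}
Since $\varphi$ is arbitrary, $\|\rho_s\|_2^2=o(s^2)$. Under the additional assumptions take $\varphi(x)=x\wedge K-m$ with $K=s^{-1/4}$. Then $\|\xi-\varphi\|\le CK^{-\gamma/2}$ and $|\varphi(xe^v)-\varphi(x)|\le K(|v|\wedge1)$. The L\'evy--It\^o decomposition gives $E(|Y_r|\wedge1)\le C\sqrt r$, so $\omega(s)\le CK\sqrt s$. Thus \eqref{eq:rho} is $O(s^{2+c})$.

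Now let $s=2\theta$. Then $g^\theta-(1+\theta u)f=\rho_s\sqrt f+e_s^2/2$, while $f\le2g^\theta$ and $e_s^2\le2g^\theta$. Where $|\rho_s|>\theta|u|\sqrt f$ we have $e_s^4/g^\theta\le8\rho_s^2$. Elsewhere $e_s^2\le4\theta^2u^2f$, so $e_s^4/g^\theta\le32\,\theta^2u^2f\min(1,\theta^2u^2)$. Therefore
\[
 D(\theta)\le C\|\rho_{2\theta}\|_2^2+C\theta^2E[u^2\min(1,\theta^2u^2)],
\]
which gives both assertions.
\end{proof}

For every density $g$ and every $w\in L^2(F)$,
\begin{equation}\label{eq:id}
 \int\frac{f^2w^2}{g}=2Ew-1+\int\frac{(fw-g)^2}{g}.
\end{equation}
This identity lets us solve the optimization problem for a single step.

\begin{lem}\label{lem:step}
Fix $B<\infty$. Uniformly over $W\in C^3(\mathbf R)$ with $W(0)=1$, $W'(0)\ge0$ and $|W'|,|W''|,|W'''|\le B$,
\[
 \inf_{g\in\cS}\int\frac{f^2\,W(\xi/\sqrt n)^2}{g}=1+\frac{W''(0)+d^2W'(0)^2}{n}+o(1/n).
\]
This value is achieved, up to $o(1/n)$, by $g^\theta$ with $\theta=W'(0)/\sqrt n$, constructed from the point of $\cK$ nearest to $\xi$.
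\end{lem}

\begin{proof}
Put $w=W(\xi/\sqrt n)$ and $a=W'(0)$. By Taylor's formula and dominated convergence, uniformly in $W$,
\[
 2Ew-1=1+W''(0)/n+o(1/n),\qquad \|\sqrt n(w-1)-a\xi\|\to0 .
\]
By \eqref{eq:id}, it remains to show that the infimum of $n\int(fw-g)^2/g$ is $a^2d^2+o(1)$.

For the upper bound let $u$ be the nearest point. Then
\[
 \Big\|\frac{fw-g^\theta}{\sqrt{g^\theta}}\Big\|_2\le\sqrt{D(\theta)}+\Big(E\Big[\frac f{g^\theta}(w-1-\theta u)^2\Big]\Big)^{1/2}=\frac{ad+o(1)}{\sqrt n},
\]
by Lemma \ref{lem:tangent} and because $f/g^\theta\le2$ tends to $1$ in $F$-probability.

For the lower bound, consider any sequence of functions $W$ and densities $g\in\cS$ along which $a$ converges and $k_n=\sqrt n(g-fw)/\sqrt g$ is bounded in $L^2(dx)$. Keep the name $a$ for the limit, and pass to a subsequence on which $k_n\to k$ weakly. Since $\int|g-fw|\le\|k_n\|_2/\sqrt n$, we have $g\to f$ in $L^1(dx)$, so $\sqrt g\to\sqrt f$ in $L^2(dx)$. Consequently
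\[
 \sqrt n\int x^{it}(g-f)\,dx\to E[u(X)X^{it}],\qquad u=a\xi+k/\sqrt f\ \text{ on }\{f>0\}.
\]
If $g$ is the density of $\Lambda X$, the left side is $\sqrt n(E\Lambda^{it}-1)E[X^{it}]$, and $\sqrt n(E\Lambda^{it}-1)$ is a compound Poisson exponent. By Lemma \ref{lem:closed}, $u\in\cK$. As $\cK$ is a cone and $a\ge0$,
\[
 \liminf\|k_n\|_2\ge\|k\|_2\ge\|u-a\xi\|\ge ad.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:clt}
If $f$ is any density on $(0,\infty)$ with finite variance, then for every fixed $z\in\mathbf R$,
\[
 \lim_{n\to\infty}M_*(n,nm+z\sigma\sqrt n)=\Pb(z)^{2/(1+d^2)} .
\]
\end{thm}

\begin{proof}
Let $q=1/(1+d^2)$ and $Z_i=(S_i-im)/\sqrt n$. For $\vep\in(0,1)$ and $0\le t\le1$ define
\begin{equation}\label{eq:h}
 h(t,s)=\Phi\Big(\frac{s-z+\vep}{\sqrt{1-t+\vep^4}}\Big)+\vep\Pb(z).
\end{equation}
This function is increasing in $s$, is bounded and bounded away from zero, has bounded derivatives, and satisfies $h_t+h_{ss}/2=0$. Apply Lemma \ref{lem:step} to $W(x)=(h(t,s+x)/h(t,s))^q$. By the choice of $q$,
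\[
 W''(0)+d^2W'(0)^2=q\frac{h_{ss}}h+\big(q(q-1)+d^2q^2\big)\frac{h_s^2}{h^2}=-2q\frac{h_t}h .
\]
Hence, uniformly in $s\in\mathbf R$ and $1/n\le t\le1$,
\[
 \inf_{g\in\cS}\int\frac{f^2}{g}\,h(t,s+\xi/\sqrt n)^{2q}=h(t-1/n,s)^{2q}\,(1+o(1/n)).
\]
Integrating out $X_n,\dots,X_1$ in turn shows that
\begin{equation}\label{eq:dp}
 \inf_\nu E_\mu\Big[h(1,Z_n)^{2q}\prod_{i=1}^n\frac{f}{g_i}\Big]\to h(0,0)^{2q}.
\end{equation}
The limit is achieved by L\'evy scaling with the state-dependent $\theta$ of Lemma \ref{lem:step}.

On $A$ we have $h(1,Z_n)\ge\Phi(1/\vep)$. Letting $\vep\to0$ in \eqref{eq:dp} therefore gives $\limsup M_*\le\Pb(z)^{2q}$. Conversely, given $\nu$ and $\eta\in(0,1)$, apply \eqref{eq:dp} to $(1-\eta)\nu+\eta\mu$, whose weight is at most $1/\eta$. We obtain
\[
 h(0,0)^{2q}-o(1)\le\frac{M_*}{1-\eta}+\frac1\eta E_\mu\big|h(1,Z_n)^{2q}-I\{Z_n>z\}\big| .
\]
By the central limit theorem the expectation vanishes as $n\to\infty$ and then $\vep\to0$. Finally let $\eta\to0$.
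\end{proof}

\section{A criterion for logarithmic efficiency}\label{sec:log}

Under \eqref{eq:L} and finite variance we keep $\sigma=1$ and construct $g^\theta$ from $u=\xi$. Then \eqref{eq:id} and $f\le2g^\theta$ give
\begin{equation}\label{eq:key}
 \int\frac{f^2w^2}{g^\theta}\le2Ew-1+2D(\theta)+4E(w-1-\theta\xi)^2 .
\end{equation}
We first apply this to the algorithms $\nu^\theta$ of Example \ref{ex:def}. Put $S_n'=\sum_{i\le n}(X_i\wedge x_0)$.

\begin{lem}\label{lem:def}
Let $f$ be as in Example \ref{ex:def}. Consider a sequence of integers $n$, levels $x_0\to\infty$, and functions $k\ge0$ vanishing on $(0,x_0]$, such that
\begin{equation}\label{eq:J}
 n^2\int_{x_0}^\infty xf(x)^2e^{2k(x)}\log^2(ex/x_0)\,dx=O(1).
\end{equation}
Then $M(\nu^0;\sum_ik(X_i)\ge r)\le Ce^{-2r}$ for all $r$. If also $\sigma=1$, \eqref{eq:L} holds, $\theta\ge0$ and $\theta x_0\to0$, then for all $s$ and $r$,
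\[
 M\Big(\nu^\theta;\ S_n'-nm\ge s,\ \sum_ik(X_i)\ge r\Big)\le C\exp\{(1+o(1))n\theta^2-2\theta s-2r\}.
\]
\end{lem}

\begin{proof}
Let $\xi'(x)=x\wedge x_0-m$ and $w=e^{\theta\xi'}$. We have $E\xi'\le0$, $\|\xi'-\xi\|\to0$ and $\sup|\theta\xi'|\to0$. Thus \eqref{eq:key} gives $\int f^2w^2/g^\theta\le1+(1+o(1))\theta^2$. Let $g$ be the step density of $\nu^\theta$. Bound it below by its first component on $(0,x_0]$ and by its second on $(x_0,\infty)$. By \eqref{eq:J},
\[
 \int\frac{f^2w^2e^{2k}}{g}\le1+(1+o(1))\theta^2+\frac Cn .
\]
The indicator of the event is at most $e^{-2\theta s-2r}\prod_iw(X_i)^2e^{2k(X_i)}$, and the second bound follows. The first is the same calculation with $w=1$ and $g^0=f$.
\end{proof}

The tail condition for the criterion is the following.
\begin{equation}\label{eq:H}
 \begin{gathered}
 -\log(xf(x))\sim R(x)\text{ as }x\to\infty,\text{ where $R$ is increasing, regularly varying}\\
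 \text{with index }\beta\in[0,1),\text{ and }\liminf_{x\to\infty}R(x)/\log x>2 .
 \end{gathered}\tag{H}
\end{equation}
It implies finite variance and the hypothesis of Example \ref{ex:def}. Integrating $f$ over $[x,(1+\eta)x]$ with $\eta$ small shows that $\Fb(x)\ge e^{-(1+o(1))R(x)}$.

\begin{thm}\label{thm:log}
Let $f$ be a density on $(0,\infty)$ satisfying \eqref{eq:H}. Then scaling is logarithmically efficient, uniformly in $n$ and $b$, if and only if \eqref{eq:L} holds.
\end{thm}

\begin{proof}
If \eqref{eq:L} fails then $d>0$. Letting $z\to\infty$ sufficiently slowly in Theorem \ref{thm:clt} gives a sequence with $p\to0$ and $\log M_*/\log p\to2/(1+d^2)<2$.

Now assume \eqref{eq:L} and let $p\to0$. Put $L=\log(1/p)$ and $y=b-nm$. Then $y/\sqrt n\to\infty$, by the central limit theorem if $n\to\infty$, and because $X$ is unbounded if $n$ is fixed.

\emph{Lower bounds for $p$.} If $s/\sqrt n\to\infty$ and $s/n\to0$, then
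\begin{equation}\label{eq:md}
 P(S_n-nm>s)\ge\exp\{-(1+o(1))s^2/(2n)\}.
\end{equation}
To see this, fix $K$ and split the steps into $j=\lfloor s^2/(nK^2)\rfloor$ blocks of nearly equal length. Each centred block sum exceeds $s/j$ with probability tending to $\Pb(K)$. Multiply these probabilities and let $K\to\infty$.

If $x/\sqrt n\to\infty$, then eventually $n\Fb(x)\le1/e$, and
\begin{equation}\label{eq:jump}
 n\Fb(x)P(S_{n-1}>b-x)\le(L+2)p .
\end{equation}
Indeed, if $N$ counts the steps above $x$, the left side is at most
\[
 E[N;A]\le\lceil L\rceil p+E[N;N>\lceil L\rceil]\le\lceil L\rceil p+(n\Fb(x))^{\lceil L\rceil+1}.
\]
Taking $x=2y$ and using Chebyshev's inequality gives $L\le y^{\beta+o(1)}$.

\emph{The cost of large steps.} Let $x_0=y^{1-\beta-\vep}$ and $Q(x)=R(x)-\log n$. Eventually $\log n\le2\log y$. By \eqref{eq:H} we can therefore fix $\vep>0$ so small that eventually
\[
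 \vep R(x)\le Q(x)\le R(x),\qquad x\ge x_0 .
\]
Fix $\delta=1/J$ with an integer $J\ge3$. For $x\in[\delta y,y]$ we have $Q(\lambda x)/Q(x)\to\lambda^\beta$, locally uniformly in $\lambda>0$. If $\beta=0$ this follows from the last display, and if $\beta>0$ from $\log n=o(R(x))$. Moreover,
\begin{equation}\label{eq:sub}
 Q(x')\ge(1-o(1))\min(1,x'/x)\,Q(x),\qquad x'\ge x_0,\quad\delta y\le x\le y .
\end{equation}
For $\lambda=x'/x\ge1$ this is monotonicity. For $\lambda$ below a small constant, Potter's bounds give $Q(x')\ge\frac\vep2\lambda^{(1+\beta)/2}Q(x)\ge\lambda Q(x)$. For the remaining $\lambda$, use $\lambda^\beta\ge\lambda$.

Put $k(x)=(1-\delta)Q(x)I\{x>x_0\}$. For $x>x_0$,
\[
 n^2xf(x)^2e^{2k(x)}=x^{-1}e^{-2\delta Q(x)+o(R(x))}\le x^{-1-\delta\vep},
\]
so \eqref{eq:J} holds.

\emph{A covering of $A$.} For $0\le j<J$ let $s_j=j\delta y$ and $t_j=(1-\delta)y-s_j$. With the convention $Q(0)=0$, let
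\[
 B_j=\Big\{S_n'-nm\ge s_j,\ \sum_ik(X_i)\ge(1-2\delta)Q(t_j)\Big\},
\]
where the first condition is omitted for $j=0$. On $A$, take the largest $j$ for which the first condition holds. If $j<J-1$, the steps above $x_0$ add up to more than $t_j\ge\delta y$, and \eqref{eq:sub} gives the second condition. If $j=J-1$, the second condition is trivial. Hence eventually $A\subset\bigcup_jB_j$.

Let $\theta_0=0$ and $\theta_j=\min(s_j/n,2L/s_j)$ for $j\ge1$. Then $\theta_jx_0\le2Lx_0/(\delta y)\to0$. If $s_j^2\ge2nL$, Lemma \ref{lem:def} gives $M(\nu^{\theta_j};B_j)\le e^{-(2-o(1))L}$. Otherwise $s_j/n=\theta_j\to0$, and the lemma gives
\[
 M(\nu^{\theta_j};B_j)\le Ce^{-(2-O(\delta))I_j},\qquad I_j=s_j^2/(2n)+Q(t_j).
\]
In this case put $s=(1+3\delta)s_j$ and $x=(1+3\delta)t_j$, so that $s+x\ge(1+\delta)y$. Then $L\le(1+O(\delta))I_j$ eventually. For $j=J-1$ this follows from \eqref{eq:md}. For $0<j<J-1$ it follows from \eqref{eq:jump} and \eqref{eq:md} with $n-1$ steps. For $j=0$ it follows from \eqref{eq:jump} and Chebyshev's inequality.

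By \eqref{eq:basic}, the equal mixture of the $J$ algorithms $\nu^{\theta_j}$ eventually has second moment at most $p^{2-O(\delta)}$. Let $\delta\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

In the examples $E[X^{it}]$ has no zeros. Thus \eqref{eq:L} says that $\Psi(it)$ is a L\'evy exponent, where
\[
 \Psi(s)=E[X^{1+s}]/E[X^s]-m .
\]
This property does not depend on the units, so $\sigma$ is not normalized here. If $\Psi(s)=c(E\Lambda^s-1)$, then applying the factor $\Lambda$ with probability $c\theta$ produces exactly the density $(1+\theta(x-m))f(x)$. For small $\theta$ this explicit density can replace $g^\theta$.

\subsection{Pareto steps}
Let $\alpha>2$, and let $P(\Lambda>\lambda)=\lambda^{1-\alpha}$ for $\lambda\ge1$. For $f(x)=\alpha(1+x)^{-\alpha-1}$ we have $E[X^s]=\Gamma(1+s)\Gamma(\alpha-s)/\Gamma(\alpha)$, so
\[
 \Psi(s)=\frac{1+s}{\alpha-1-s}-\frac1{\alpha-1}=\frac{\alpha}{\alpha-1}(E\Lambda^s-1).
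\]
For $f(x)=\alpha x^{-\alpha-1}I\{x>1\}$ one finds $\Psi(s)=(E\Lambda^s-1)/(\alpha-1)$. Both densities satisfy \eqref{eq:L}.

\subsection{Log-logistic steps}
Let $\Fb(x)=1/(1+x^\alpha)$ with $\alpha>2$. Then $E[X^s]=(\pi s/\alpha)/\sin(\pi s/\alpha)$. Hence $\Psi(it)$ is bounded and tends to the non-real number $e^{i\pi/\alpha}-m$ as $t\to\infty$. A bounded L\'evy exponent has the form $\int(e^{itv}-1)\Pi(dv)$ with $\Pi$ finite, so its averages over $[0,T]$ converge to a real number. Thus \eqref{eq:L} fails, and scaling is not logarithmically efficient.

\subsection{Lognormal steps}
If $\log X$ is normal with variance $v$, then $\Psi(s)=m(e^{vs}-1)$. This is the familiar fact that size biasing a lognormal variable multiplies it by a constant. So \eqref{eq:L} holds, with the factor $\Lambda=e^v$.

\subsection{Weibull steps}
Let $\Fb(x)=e^{-x^\beta}$ and $a=1/\beta$. Then
\[
 \Psi(s)=\frac{\Gamma(1+a+as)}{\Gamma(1+as)}-\Gamma(1+a),\qquad \Psi(it)\sim(iat)^a\ \text{ as }t\to\infty .
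\]
A L\'evy exponent is $O(t^2)$ and has nonpositive real part. This excludes $a>2$ and $a<1$. For $a=1$ we get $\Psi(s)=s$, a drift. For $a=2$ we get $\Psi(s)=6s+4s^2$, a Brownian motion with drift. For $1<a<2$ and $r=iat$, the beta function identity
\begin{multline*}
 \int_0^1\big(x^r-1+r(1-x)\big)x^a(1-x)^{\zeta-1}dx\\
 =\mathrm B(1+a+r,\zeta)-\mathrm B(1+a,\zeta)+r\,\mathrm B(1+a,\zeta+1)
\end{multline*}
extends analytically from $\operatorname{Re}\zeta>0$ to $\zeta=-a$. It gives, for a real constant $c'$,
\[
 \Psi(it)=ic't+\frac1{\Gamma(-a)}\int_0^1\big(x^{iat}-1+iat(1-x)\big)\frac{x^a\,dx}{(1-x)^{1+a}} .
\]
Since $\Gamma(-a)>0$, this is a L\'evy--Khintchine representation with jumps $a\log x$, of the Lamperti type studied in \cite{CC}. Therefore \eqref{eq:L} holds if and only if $1/2\le\beta\le1$. By Theorem \ref{thm:log}, for $\beta<1$ scaling is logarithmically efficient exactly when $\beta\ge1/2$.

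\begin{rem}
For lognormal and Weibull steps, bounded relative error is impossible even for $n=1$. Since $xf(x)\le C$, every $g\in\cS$ gives mass at most $C\eta$ to $(b,(1+\eta)b)$. The $F$-measure of this interval is asymptotic to $\Fb(b)$ for every $\eta>0$. By \eqref{eq:basic}, $M_*(1,b)/p^2\to\infty$.
\end{rem}

\section{Achieving the smallest possible relative error}\label{sec:rv}

In this section $f$ is regularly varying at infinity with index $-\alpha-1$, where $\alpha>0$. Let $\pi_\alpha(x)=\alpha x^{-\alpha-1}I\{x>1\}$ and
\[
 \kappa=\inf_{g\in\cS}\int_1^\infty\frac{\pi_\alpha(x)^2}{g(x)}\,dx .
\]
Then $\kappa\ge1$, and $g=\tilde g$ shows that $\kappa<\infty$. We first extend the upper bound of Theorem \ref{thm:clt} to growing $z$.

\begin{lem}\label{lem:gauss}
Let $\alpha>2$ and $\sigma=1$, and assume \eqref{eq:L}. Let $n\to\infty$, $z\to\infty$, $z^2=O(\log n)$, and $x_0=n^{1/2-\eta}$ with $\eta\in(0,1/2)$ fixed. There are scaling algorithms $\nu_G$ with
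\[
 M\big(\nu_G;\ S_n>nm+z\sqrt n,\ \max_iX_i\le x_0\big)\le(1+o(1))\Pb(z)^2 .
\]
\end{lem}

\begin{proof}
Use \eqref{eq:h} with $\vep=z^{-2}$. Then $h(0,0)\sim\Pb(z)$, and $h(1,s)\ge1-o(1)$ for $s>z$. For $1\le j\le4$, the derivative $|\Phi^{(j)}(x)|$ is at most $Cz^j\Phi(x)$ when $x\ge-2z$, and at most $C\vep\Pb(z)$ when $x<-2z$. Therefore $|\partial_s^jh|\le CB^jh$ with $B=z^5=O(\log^3n)$.

Let $\xi'(x)=x\wedge x_0-m$. At the state $(t,s)$ put
\[
 \theta=\frac{h_s(t,s)}{h(t,s)\sqrt n}\in[0,CB/\sqrt n],\qquad w=\frac{h(t+1/n,s+\xi'/\sqrt n)}{h(t,s)} .
\]
Since $Bx_0/\sqrt n\to0$, the function $h$ changes by a bounded factor during one step. Taylor's formula and $h_t=-h_{ss}/2$ give
\[
 w=1+\theta\xi'+\frac{h_{ss}}{2h}\,\frac{\xi'^2-1}{n}+O\Big(\frac{B^4(1+|\xi'|^3)}{n^{3/2}}\Big),
\]
and also $|w-1-\theta\xi'|\le CB^2(1+\xi'^2)/n$. We have $E\xi'\le0$, $E|\xi'|^3\le x_0$ and $E\xi'^4\le x_0^2$. Since $\alpha>2$, both $|E\xi'^2-1|$ and $E(\xi-\xi')^2$ are $O(n^{-c})$. By \eqref{eq:key} and the second part of Lemma \ref{lem:tangent},
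\[
 \int f^2w^2/g^\theta\le1+O(n^{-1-c}),
\]
uniformly in $(t,s)$. Let $\nu_G$ draw step $i+1$ from $g^\theta$, with $t=i/n$ and $s=(S_i'-im)/\sqrt n$. On the event in question $S_n'=S_n$. Integrating out the steps in reverse order bounds the second moment by $(1+o(1))h(0,0)^2$.
\end{proof}

For $\alpha>2$ we use Nagaev's theorem \cite[Theorem 1.9]{N}: as $n\to\infty$, uniformly for $y\ge\sigma\sqrt n$,
\begin{equation}\label{eq:nagaev}
 P(S_n-nm>y)\sim\Pb\big(y/(\sigma\sqrt n)\big)+n\Fb(y).
\end{equation}

\begin{thm}\label{thm:rv}
Let $f$ be a density on $(0,\infty)$, regularly varying with index $-\alpha-1$, $\alpha>0$.
\begin{itemize}
\item[(i)] If $\alpha<2$, or if $n$ stays bounded, then $M_*\sim\kappa p^2$ as $p\to0$.
\item[(ii)] If $\alpha>2$ and \eqref{eq:L} holds, then as $n\to\infty$ and $p\to0$,
\[
 M_*\sim\Big(\Pb\Big(\frac{b-nm}{\sigma\sqrt n}\Big)+\sqrt\kappa\;n\Fb(b-nm)\Big)^2 .
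\]
\end{itemize}
\end{thm}

\begin{proof}
We treat the cases together, writing $b=c_n+y$. For fixed $n$ take $c_n=0$. For $\alpha<2$ and $n\to\infty$ take $c_n=nE[X\wedge a_n]$, where $n\Fb(a_n)=1$. Then $(S_n-c_n)/a_n$ converges to a stable law unbounded on the right, so $p\to0$ forces $y/a_n\to\infty$. In case (ii) take $\sigma=1$ and $c_n=nm$, so that $z=y/\sqrt n\to\infty$. Put $p_G=\Pb(z)$ in case (ii) and $p_G=0$ in case (i). In all cases,
\[
 p_J:=n\Fb(y)\to0,\qquad (S_{n-1}-c_n)/y\to0\ \text{ in probability}.
\]

Fix a small $\delta>0$, and let $\ell=\log(1/p_J)$ and $x_0=y\,p_J^{\delta^2/(10\alpha)}$. Since $\ell\le(\alpha+o(1))\log y$, we have $x_0\to\infty$. Potter's bounds give
\begin{equation}\label{eq:potter}
 n\Fb(x_0)\le2p_J^{1-\delta^2/5}.
\end{equation}
Let $N$ be the number of steps above $x_0$. Then $A$ is covered by the events
\begin{gather*}
 A_0=A\cap\{N=0\},\qquad A_1=\{\max_iX_i>(1-\delta)y\},\\
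 A_2=\{N\ge2\},\qquad A_3=\{N\ge1,\ S_n'-c_n>\delta y\}.
\end{gather*}
Call an event \emph{negligible} if some scaling algorithm has second moment $o((p_G+p_J)^2)$ on it. By \eqref{eq:basic}, a negligible event has probability $o(p_G+p_J)$.

\emph{The negligible events.} By Karamata's theorem and Potter's bounds, the function $k(x)=-\log(n\Fb(x_0))\,I\{x>x_0\}$ satisfies \eqref{eq:J}. Lemma \ref{lem:def} gives $M(\nu^0;A_2)\le C(n\Fb(x_0))^4$. By \eqref{eq:potter}, $A_2$ is negligible.

In case (i), $A_0\cup A_3\subset\{S_n'-c_n>\delta y\}$. For fixed $n$ this event is eventually empty. For $\alpha<2$ and $n\to\infty$, the variable $S_n'-c_n$ has mean $n\int_{a_n}^{x_0}\Fb\le x_0$ and variance at most $Cnx_0^2\Fb(x_0)\le Cx_0^2$. Bernstein's inequality bounds the probability of the event by $e^{-cy/x_0}=o(p_J^2)$. Using $\mu$ itself as the algorithm, $A_0$ and $A_3$ are negligible.

In case (ii), $A_3$ is negligible as well. If $z^2\le\ell$, then $p_G^2\ge p_J^{1+o(1)}$, while $M(\nu^0;A_3)\le Cp_J^{2-2\delta^2/5}$. If $z^2>\ell$, take $\theta=\delta\ell/y$. Then $\theta x_0\to0$ and $n\theta^2\le\delta^2\ell$, so Lemma \ref{lem:def} gives
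\[
 M(\nu^\theta;A_3)\le p_J^{2-2\delta^2/5+\delta^2-o(1)}=o(p_J^2).
\]
It remains to treat $A_0$ in case (ii). If $z^2>3\ell$, then $\theta=3\ell/y$ gives $M(\nu^\theta;A_0)\le p_J^{3-o(1)}$, so $A_0$ is negligible. If $z^2\le3\ell$, then $z^2=O(\log n)$. Since $p_J\le n^{-c}$, we also have $x_0\le n^{1/2-\eta}$ for some $\eta>0$. Lemma \ref{lem:gauss} then gives $M(\nu_G;A_0)\le(1+o(1))p_G^2$.

\emph{The upper bound.} Choose $g\in\cS$ with $g\ge\delta\tilde g$ and $\int\pi_\alpha^2/g\le\kappa+O(\delta)$. Let $y'=(1-\delta)y$, and let $\nu_J$ be the algorithm of Example \ref{ex:one} with the density $g(x/y')/y'$. By dominated convergence, eventually
\[
 M(\nu_J;A_1)\le n^2\int_1^\infty\frac{(y'f(y'x))^2}{g(x)}\,dx\le(\kappa+O(\delta))\,p_J^2 .
\]
Share the weight $\delta$ equally among the algorithms for the negligible events. Share the rest between $\nu_G$ and $\nu_J$ in the ratio $p_G:\sqrt\kappa\,p_J$, giving it all to $\nu_J$ when $A_0$ was shown to be negligible. By \eqref{eq:basic}, eventually
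\[
 M_*\le(1+O(\delta))(p_G+\sqrt\kappa\,p_J)^2 .
\]

\emph{The lower bound.} Let $\nu$ be any scaling algorithm. The estimates below are uniform in $\nu$. Let $\tau$ be the first index with $X_\tau>x_0$, and put $v=\nu(\tau\le n)$. Let $y''=(1+\delta)y$, and let $T=X_\tau/y''$ on $\{\tau\le n\}$. Fix $K\ge1/\delta$ with $\int_K^\infty\pi_\alpha^2/\tilde g\le\delta^2$.

With probability tending to one, $n-1$ original steps are all at most $x_0$ and have sum above $b-y''$. Hence the density $\rho_\mu$ of $T$ under $\mu$ restricted to $A$ eventually satisfies
\begin{equation}\label{eq:rhomu}
 \rho_\mu(x)\ge(1-o(1))\,ny''f(y''x)\ge(1-O(\delta))\,p_J\,\pi_\alpha(x),\qquad1\le x\le K .
\end{equation}
Under $\nu$, the density $\rho_\nu$ of $T$ at $x\ge1$ and the number $v$ are given by
\[
 \rho_\nu(x)=\sum_{i=1}^nE\Big[\frac{y''}{\Lambda_i}f\Big(\frac{y''x}{\Lambda_i}\Big);\tau\ge i\Big],\qquad
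 v=\sum_{i=1}^nE\Big[\Fb\Big(\frac{x_0}{\Lambda_i}\Big);\tau\ge i\Big].
\]
On $\{\Lambda_i\ge\sqrt{x_0y}\}$ we have $\Fb(x_0/\Lambda_i)\ge\Fb(\sqrt{x_0/y})\to1$. These terms therefore contribute at most $(1+o(1))\,v\,g(x)$ to $\rho_\nu(x)$, for some $g\in\cS$. On the complement, $t=y''/\Lambda_i\ge\sqrt{y/x_0}\to\infty$. Since $x_0/y''\to0$, regular variation gives, uniformly in such $t$ and in $x\in[1,K]$,
\[
 tf(tx)\le C\Fb(t)=o\big(\Fb(tx_0/y'')\big)=o\big(\Fb(x_0/\Lambda_i)\big).
\]
These terms contribute $o(v)$. Thus eventually $\rho_\nu\le(1+\delta)\,v\,(g+\delta\tilde g)$ on $[1,K]$. Because $(g+\delta\tilde g)/(1+\delta)\in\cS$, the choice of $K$ implies
\[
 \int_1^K\frac{\pi_\alpha^2}{g+\delta\tilde g}\ge\frac\kappa{1+\delta}-\delta .
\]
Conditioning the estimator on $T$ and using Jensen's inequality, we find
\[
 M(\nu;A\cap\{\tau\le n\})\ge\int_1^K\frac{\rho_\mu^2}{\rho_\nu}\ge(1-O(\delta))\frac{\kappa p_J^2}{v}.
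\]
Also $M(\nu;A_0)\ge\mu(A_0)^2/(1-v)$ by \eqref{eq:basic}. Adding the two bounds and minimizing over $v$,
\[
 M_*\ge(1-O(\delta))\big(\mu(A_0)+\sqrt\kappa\,p_J\big)^2 .
\]
Eventually $\mu(A_1)\le(1+O(\delta))p_J$. In case (ii), \eqref{eq:nagaev} and the negligibility of $A_2$ and $A_3$ therefore give $\mu(A_0)\ge p_G-O(\delta)(p_G+p_J)$. Letting $\delta\to0$ proves $M_*\sim(p_G+\sqrt\kappa\,p_J)^2$ in both cases. In case (i), the covering of $A$ and \eqref{eq:rhomu} also give $p\sim p_J$, which completes the proof.
\end{proof}

\begin{cor}
Let $f$ be as in Theorem \ref{thm:rv}, with $\alpha\ne2$. Scaling has bounded relative error, uniformly in $n$ and $b$, if and only if either $\alpha<2$, or $\alpha>2$ and \eqref{eq:L} holds. It has asymptotically optimal relative error if and only if, in addition, $\Lambda X$ has the density $\pi_\alpha$ for some $\Lambda>0$ independent of $X$.
\end{cor}

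\begin{proof}
Since $M_*\le p$, only sequences with $p\to0$ matter. Sufficiency in the first statement follows from Theorem \ref{thm:rv} and \eqref{eq:nagaev}, and necessity from Theorem \ref{thm:log}. By the same results, the additional condition for asymptotic optimality is $\kappa=1$. This holds if $\pi_\alpha\in\cS$. Conversely, if $\kappa=1$, there are factors $\Lambda_j$ such that the densities of $\Lambda_jX$ converge to $\pi_\alpha$ in $L^1(dx)$. The variables $\log\Lambda_j$ are then tight, and a weak limit provides $\Lambda$.
\end{proof}

For $\alpha\neq2$, scaling is thus asymptotically optimal for $f=\pi_\alpha$. It is not for $f(x)=\alpha(1+x)^{-\alpha-1}$, since every scale mixture of this density is positive on $(0,1)$.

\begin{exmp}
Let $f(x)=(1+x)^{-2}$, as in \cite{HS}. The fixed factor $\lambda$ gives the density $g_\lambda(x)=\lambda/(\lambda+x)^2$, and $\int\pi_1^2/g_\lambda=\lambda/3+1+1/\lambda$. This is smallest at $\lambda_0=\sqrt3$, with value $\kappa_0=1+2/\sqrt3$. To see that random factors do no better, let $\varphi=\pi_1^2/g_{\lambda_0}^2$, which decreases on $(1,\infty)$, and let $H(\lambda)=\int_1^\infty\varphi g_\lambda$. Integration by parts gives
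\[
 (\lambda+1)^2H'(\lambda)=\varphi(1+)-\int_1^\infty|\varphi'(x)|\,x\Big(\frac{\lambda+1}{\lambda+x}\Big)^2dx,
\]
which decreases in $\lambda$. The optimality of $\lambda_0$ means that $H'(\lambda_0)=0$. Hence $H\le H(\lambda_0)=\kappa_0$, and for every $g\in\cS$,
\[
 \int\frac{\pi_1^2}{g}\ge2\int\frac{\pi_1^2}{g_{\lambda_0}}-\int\varphi g\ge\kappa_0 .
\]
So $\kappa=1+2/\sqrt3$. By Theorem \ref{thm:rv}, the bound of Hult and Svensson for this density is the exact optimum over all scaling algorithms, and it remains the optimum when $n$ grows.
\end{exmp}

\begin{thebibliography}{99}

\bibitem{BY} J.~Bertoin and M.~Yor, Exponential functionals of L\'evy processes, \emph{Probab. Surv.} 2 (2005), 191--212.

\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BG} J.~Blanchet and P.~Glynn, Efficient rare-event simulation for the maximum of heavy-tailed random walks, \emph{Ann. Appl. Probab.} 18 (2008), 1351--1378.

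\bibitem{BL} J.~Blanchet and J.~Liu, State-dependent importance sampling for regularly varying random walks, \emph{Adv. Appl. Probab.} 40 (2008), 1104--1128.

\bibitem{CC} M.~E. Caballero and L.~Chaumont, Conditioned stable L\'evy processes and the Lamperti representation, \emph{J. Appl. Probab.} 43 (2006), 967--983.

\bibitem{DM} A.~Deo and K.~Murthy, Achieving efficiency in black box simulation of distribution tails with self-structuring importance samplers, arXiv:2102.07060.

\bibitem{DLW} P.~Dupuis, K.~Leder and H.~Wang, Importance sampling for sums of random variables with regularly varying tails, \emph{ACM Trans. Model. Comput. Simul.} 17(3) (2007).

\bibitem{DW} P.~Dupuis and H.~Wang, Subsolutions of an Isaacs equation and efficient schemes for importance sampling, \emph{Math. Oper. Res.} 32 (2007), 723--757.

\bibitem{He} T.~Hesterberg, Weighted average importance sampling and defensive mixture distributions, \emph{Technometrics} 37 (1995), 185--194.

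\bibitem{HS} H.~Hult and J.~Svensson, On importance sampling with mixtures for random walks with heavy tails, arXiv preprint, September 2009.

\bibitem{JS} S.~Juneja and P.~Shahabuddin, Simulating heavy tailed processes using delayed hazard rate twisting, \emph{ACM Trans. Model. Comput. Simul.} 12 (2002), 94--118.

\bibitem{MJB} K.~R.~A. Murthy, S.~Juneja and J.~Blanchet, State-independent importance sampling for random walks with regularly varying increments, \emph{Stoch. Syst.} 4 (2014); arXiv:1206.3390.

\bibitem{N} S.~V. Nagaev, Large deviations of sums of independent random variables, \emph{Ann. Probab.} 7 (1979), 745--789.

\bibitem{Sa} K.~Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}, Cambridge University Press, 1999.

\bibitem{SB} K.~S. Shanmugam and P.~Balaban, A modified Monte-Carlo simulation technique for the evaluation of error rate in digital communication systems, \emph{IEEE Trans. Commun.} 28 (1980), 1916--1924.

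\bibitem{SSG} P.~J. Smith, M.~Shafi and H.~Gao, Quick simulation: a review of importance sampling techniques in communications systems, \emph{IEEE J. Sel. Areas Commun.} 15 (1997), 597--613.

\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{Z} T.~Zariphopoulou, A solution approach to valuation with unhedgeable risks, \emph{Finance Stoch.} 5 (2001), 61--82.

\end{thebibliography}

\end{document}
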